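# On the Worst-Case Dependence for Joint Marginal Expected Shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint marginal expected shortfall (JMES) is the mean of a loss $Y$ given that $X$ and $Y$ exceed their Values-at-Risk at levels $\alpha$ and $\beta$. It is not monotone in the strength of dependence. We ask which copula makes it largest when $Y$ has a given continuous, strictly increasing distribution function and a finite mean. Over positively quadrant dependent copulas, the maximum is the expected shortfall (ES) at level $1-(1-\alpha)(1-\beta)$. Over stochastically increasing copulas, and over totally positive ones, it is an explicit function of an expectile of the tail of $Y$. For parametric families we let the levels tend to one and assume an extreme value index below one. The worst Gaussian correlation then undergoes a phase transition. For equal levels and a regularly varying tail of index $k>1$, it converges to $\min\{1,\sqrt[3]{k-1}\}$, and the ratio of the worst JMES to ES stays bounded exactly when $k>2$. For the Student $t$ and Gumbel families at equal levels, the normalized limit of JMES is strictly decreasing in the dependence parameter, the independence copula excepted.

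## 1 Introduction

A supervisor who uses a systemic risk measure usually knows the loss distribution of each institution much better than the dependence between institutions. A prudent response is to evaluate the measure under the least favourable dependence, which is commonly taken to be comonotonicity.

For a loss $Y$ with distribution function (c.d.f.) $G$, write $\mathrm{VaR}_\beta[Y]=G^{-1}(\beta)$ and $\mathrm{ES}_\beta[Y]=(1-\beta)^{-1}\int_\beta^1G^{-1}(t)\,dt$. The CoVaR of Adrian and Brunnermeier (2016), in its exceedance version, and the marginal expected shortfall (MES) of Acharya et al. (2017) evaluate $Y$ given $X>\mathrm{VaR}_\alpha[X]$. Both increase in the concordance order (Mainik and Schaanning, 2014), so comonotonicity is indeed their worst case. Chen et al. (2025) give further bounds for MES under dependence uncertainty.

Pu et al. (2024), extending the case $\alpha=\beta$ of Ji et al. (2021), introduced

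$$\mathrm{JMES}_{\alpha,\beta}[Y|X]=\mathbb E\big[Y\mid X>\mathrm{VaR}_\alpha[X],\,Y>\mathrm{VaR}_\beta[Y]\big].$$

This measure behaves differently. It equals $\mathrm{ES}_\beta[Y]$ under independence and $\mathrm{ES}_{\max\{\alpha,\beta\}}[Y]$ under comonotonicity. For $\alpha\le\beta$, both extremes therefore report no spillover. Pu et al. (2024, Example 6.4(ii)) point this out and observe numerically that JMES is not monotone in the Gumbel parameter. This suggests a question that, to our knowledge, has not been asked: *which dependence is the worst for JMES, and how bad is it?*

The closest asymptotic results fix the copula. Ji et al. (2021) expand the equal-level measure using the tail order. Das and Fasen-Hartmann (2018) treat the related marginal mean excess under hidden regular variation and a uniform integrability condition, and Das and Fasen-Hartmann (2024) study heavy tails under a fixed Gaussian copula. We do not claim such fixed-parameter limits as new. Maximization requires estimates that are uniform in the parameter, because the maximizer often drifts to a boundary at which the two limits do not commute.

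Relative to these works, our contributions are the following.

(i) At all levels, we find the exact maximum of JMES under each positive dependence notion used by Pu et al. (2024). Only two values occur. We also decide when comonotonicity is the worst stochastically increasing copula.

(ii) For Gaussian copulas, as the levels tend to one, we determine the worst correlation and the size of the worst JMES in three regimes. These are described by the extreme value index $\xi<1$ and the limit of $\log(1-\alpha)/\log(1-\beta)$. At equal levels the transition is at $\xi=1/2$, and above it the worst correlation obeys a cube-root law.

(iii) For the Student $t$ and Gumbel families, at equal levels tending to one and with $\xi<1$, the worst parameters tend to $-1$ and to independence, respectively.

(iv) For equal levels and $\xi<1/2$, the Gaussian family is asymptotically the worst among all conditionally i.i.d. models with a convex diagonal.

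Section 2 fixes notation. Section 3 treats classes of positively dependent copulas, and Sections 4 and 5 treat parametric families. Section 6 gives examples and Section 7 concludes. The proofs are in the Appendix.

## 2 Preliminaries

We assume that $X$ and $Y$ have continuous c.d.f.'s $F$ and $G$, strictly increasing on their supports, and that $\mathbb E|Y|<\infty$. Let $\alpha,\beta\in(0,1)$, $p=1-\alpha$ and $q=1-\beta$. The symbols $\mathrm{VaR}_\beta$ and $\mathrm{ES}_\beta$ always refer to $Y$.

### 2.1 Copulas and dependence notions

Let $C$ be the copula, that is, the c.d.f. of $(U,V)=(F(X),G(Y))$, and let $\overline C(u,v)=\mathbb P(U>u,V>v)$. Then

$$\mathrm{JMES}_{\alpha,\beta}[Y|X]=\mathbb E[G^{-1}(V)\mid U>\alpha,V>\beta].$$

The following notions are standard (Nelsen, 2006). The copula is positively quadrant dependent (PQD) if $\overline C(u,v)\ge(1-u)(1-v)$. We write $X\uparrow_{\rm RTI}Y$ if $\mathbb P(U>u\mid V>v)$ increases in $v$, and $X\uparrow_{\rm SI}Y$ if $\mathbb P(U>u\mid V=v)$ does. The copula is PDS if $X\uparrow_{\rm SI}Y$ and $Y\uparrow_{\rm SI}X$.

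A function $f\ge0$ is $\mathrm{TP}_2$ if $f(u,v)f(u',v')\ge f(u,v')f(u',v)$ whenever $u\le u'$ and $v\le v'$. A $\mathrm{TP}_2$ density implies PDS. Each of the conditions "$X\uparrow_{\rm SI}Y$" and "$\overline C$ is $\mathrm{TP}_2$" implies $X\uparrow_{\rm RTI}Y$, which implies PQD.

### 2.2 The excess ratio

With $G$ fixed, maximizing JMES is the same as maximizing the *excess ratio*

$$\Lambda=\frac{\mathrm{JMES}_{\alpha,\beta}[Y|X]-\mathrm{VaR}_\beta}{\mathrm{ES}_\beta-\mathrm{VaR}_\beta}.$$

The contribution measure of Pu et al. (2024) is $\Delta\mathrm{JMES}=(\Lambda-1)(\mathrm{ES}_\beta-\mathrm{VaR}_\beta)$.

Let $T(t)=G^{-1}(1-1/t)$, and let $W$ be distributed as $q/(1-V)$ given $\{U>\alpha,V>\beta\}$. For $w\ge1$,

$$\mathbb P(W>w)=\frac{\overline C(\alpha,1-q/w)}{\overline C(\alpha,\beta)},\qquad \Lambda=\mathbb E\,\psi_q(W),\qquad \psi_q(w):=\frac{T(w/q)-T(1/q)}{\mathrm{ES}_\beta-\mathrm{VaR}_\beta}.$$

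We say that $G$ has *extreme value index* $\xi$ if, for some $\sigma>0$ and all $w>0$,

$$\frac{T(tw)-T(t)}{\sigma(t)}\to\frac{w^\xi-1}{\xi}\qquad(t\to\infty),$$

where the limit is $\log w$ for $\xi=0$. For $\xi>0$ this means that $\overline G=1-G$ is regularly varying with tail index $1/\xi$. If $0<\xi<1$, then $\mathrm{ES}_\beta/\mathrm{VaR}_\beta\to1/(1-\xi)$ as $\beta\to1$. The normal, log-normal and gamma laws have $\xi=0$.

**Lemma 2.1.** *Let $G$ have extreme value index $\xi<1$, and let $q_n\to0$. Suppose that random variables $W_n\ge1$ converge in law to $W_\infty$, and that $\mathbb P(W_n>w)\le Kw^{-\lambda}$ for some $K$, some $\lambda>\max\{\xi,0\}$ and all large $n$. Then*

$$\mathbb E\,\psi_{q_n}(W_n)\to(1-\xi)\int_1^\infty w^{\xi-1}\,\mathbb P(W_\infty>w)\,dw .$$

## 3 Worst-case results for positively dependent risks

Some restriction on $C$ is needed. If $\alpha+\beta\ge1$, the conditioning event can be made equal to $\{V>1-\varepsilon\}$ for any small $\varepsilon$, so JMES can approach $\operatorname{ess\,sup}Y$. We begin with the notions defined through orthant probabilities.

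**Theorem 3.1.** *The maximum of $\mathrm{JMES}_{\alpha,\beta}[Y|X]$ over PQD copulas is $\mathrm{ES}_{1-pq}$. It is attained by a symmetric copula for which $\overline C$ is $\mathrm{TP}_2$. Hence it is also the maximum under $X\uparrow_{\rm RTI}Y$, and under the condition that $\overline C$ is $\mathrm{TP}_2$.*

The notions defined through conditional laws give a different value. Put

$$\pi(d)=\mathbb E(Y-d)_+,\qquad \ell(d)=\int_\beta^1(d-G^{-1}(t))_+\,dt .$$

Between $\mathrm{VaR}_\beta$ and $\operatorname{ess\,sup}Y$, the function $\beta\pi-p\ell$ is continuous and strictly decreasing, and it changes sign. Its root $d_0$ is the expectile (Newey and Powell, 1987) of $[Y\mid Y>\mathrm{VaR}_\beta]$ at level $\beta/(\beta+p)$.

For $s\in(0,1)$, let $C_s$ be the copula with density $1/s$ on $[0,s]^2$, density $1/(1-s)$ on $(s,1]^2$, and density zero elsewhere. This density is symmetric and $\mathrm{TP}_2$.

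**Theorem 3.2.** *Let $d=\max\{d_0,\mathrm{VaR}_\alpha\}$ and $s=G(d)$. If $X\uparrow_{\rm SI}Y$, then*

$$\mathrm{JMES}_{\alpha,\beta}[Y|X]\le d+\frac{\mathbb E(Y-d)_+}{1-\alpha}.\tag{1}$$

*Equality holds if and only if $\mathbb P(U>\alpha\mid V=t)$ equals $1-\alpha/s$ for almost all $t<s$ and $1$ for almost all $t>s$. In particular $C_s$ attains (1), so the bound is also the maximum over PDS copulas and over copulas with a symmetric $\mathrm{TP}_2$ density.*

The right side of (1) is the function whose minimum over $d$ is $\mathrm{ES}_\alpha$ (Rockafellar and Uryasev, 2000), evaluated here at a different point.

Under $C_s$ the risks are independent in ordinary times and enter a rare catastrophe together. Similar copulas appear in the upper comonotonicity of Cheung (2009) and in the aggregation bounds of De Vecchi et al. (2024). Ordinal sums also solve extremal problems for dependence measures in Siburg (2026).

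**Corollary 3.3.**

*(i) Comonotonicity maximizes JMES under $X\uparrow_{\rm SI}Y$ if and only if $\mathrm{VaR}_\alpha\ge d_0$. This never happens for $\alpha\le\beta$. If $\overline G(y)=y^{-1/\xi}$, $y\ge1$, with $1-\beta\le\xi<1$, it happens for no $\alpha$.*

*(ii) If $G$ has extreme value index $\xi\in(0,1)$, the ratio of the maximum in Theorem 3.2 to that in Theorem 3.1 tends to $\xi^\xi(1-\xi)^{1-\xi}\ge1/2$ as $\alpha,\beta\to1$.*

For such heavy tails, strengthening PQD all the way to a $\mathrm{TP}_2$ density thus gains at most a factor of two in the limit.

## 4 Worst-case results for the Gaussian copula

Let $\Lambda(\rho)$ be the excess ratio under the Gaussian copula with correlation $\rho\in(-1,1]$. By Lemma 3.6 of Pu et al. (2024), $\Lambda(\rho)\le1$ for $\rho\le0$ and $\Lambda(\rho)\ge1$ for $\rho\ge0$. The function $\Lambda$ is continuous on $[0,1]$. Let $\Lambda^*$ be its maximum there, and let $\rho^*$ be any maximizer.

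We let $\beta\to1$, with $\alpha$ depending on $\beta$ so that

$$\frac{\log(1-\alpha)}{\log(1-\beta)}\to c^2,\qquad 0<c<\infty.\tag{2}$$

For $c\le1$, define

$$\rho_c=\frac{c}{1+\sqrt{1-c^2}},\qquad \xi_c=\frac1{1+\rho_c^2}=\frac{1+\sqrt{1-c^2}}2 .$$

For $c>1$, define $\xi_c\in(1/2,1)$ by

$$\frac{1-\xi_c}{\xi_c}=\max_{0<r\le1/c}\frac{(1-cr)^2}{(c/r-1)^2+c^2-1}.$$

Finally, put

$$f(r)=\xi\big[(1-cr)^2+c^2-1\big]-(1-\xi)\big[(c/r-1)^2+c^2-1\big].$$

**Theorem 4.1.** *Let $G$ have extreme value index $\xi<1$, and let $\beta\to1$ under (2).*

*(i) If $\xi>\xi_c$, then $\rho^*$ converges to the smallest positive root $r_*$ of*

$$\xi r^3(1-cr)=(1-\xi)(c-r).\tag{3}$$

*Moreover $r_*<\min\{c,1/c\}$ and $\Lambda^*=q^{-f(r_*)+o(1)}$, where $f(r_*)>\xi(c^2-1)_+$.*

*(ii) If $\alpha\le\beta$ (so that $c\le1$) and $\xi\le\xi_c$, then*

$$\rho^*\to\rho_c,\qquad \Lambda^*\to\frac{1-\xi}{\xi_c-\xi}.$$

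*When $\xi=\xi_c$ the last limit is infinite, and $\Lambda^*=q^{-o(1)}$.*

*(iii) If $c>1$ and $0<\xi<\xi_c$, then $\rho^*\to1$ and $\Lambda^*=q^{-\xi(c^2-1)+o(1)}$.*

For $c\le1$ the limiting correlation moves continuously as $\xi$ crosses $\xi_c$. For $c>1$ it jumps from $1$ to a value below $1/c$. The three regimes meet at $(c,\xi)=(1,1/2)$. For $c=1$ we have $\xi_c=1/2$, $r_*^3=(1-\xi)/\xi$ and $f(r_*)=\xi(1-r_*)^3$, which gives the following.

**Corollary 4.2 (cube-root law).** *Let $\alpha=\beta\to1$, and let $G$ have extreme value index $\xi<1$.*

*(i) If $\xi\le1/2$, then $\rho^*\to1$ and $\Lambda^*\to2(1-\xi)/(1-2\xi)$, the limit being infinite for $\xi=1/2$.*

*(ii) If $\xi>1/2$, then*

$$\rho^*\to\Big(\frac1\xi-1\Big)^{1/3},\qquad \frac{\log\Lambda^*}{\log(1/p)}\to\Big(\xi^{1/3}-(1-\xi)^{1/3}\Big)^3 .$$

In case (i) the worst correlation tends to $1$, although $\rho=1$ itself gives no spillover. For the Pareto law at the transition we can give the exact rate. Let $\Phi$ and $\varphi$ be the standard normal c.d.f. and density, and let $\overline\Phi=1-\Phi$.

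**Proposition 4.3.** *If $\overline G(y)=y^{-2}$ for $y\ge1$ and $\alpha=\beta\to1$, then*

$$\Lambda^*\sim\Big(2\log\frac1p\Big)^{1/3}\max_{x>0}\frac{x^{1/3}\,\overline\Phi(x)}{\varphi(x)} .$$

## 5 Worst-case results for the Student $t$ and Gumbel copulas

These are the families that Pu et al. (2024) use in their application and in their numerical examples. The Gumbel copula is

$$C(u,v)=\exp\big\{-\big((-\log u)^\theta+(-\log v)^\theta\big)^{1/\theta}\big\},\qquad\theta\in[1,\infty],$$

where $\theta=1$ is independence and $\theta=\infty$ is comonotonicity.

**Theorem 5.1.** *Let $\alpha=\beta\to1$, and let $G$ have extreme value index $\xi<1$.*

*(i) For the Student $t$ copula with fixed degrees of freedom $\nu>0$, the excess ratio converges, uniformly in $\rho\in(-1,1]$, to a continuous and strictly decreasing function of $\rho$. Its supremum over $\rho$ converges to*

$$(1-\xi)\int_1^\infty w^{\xi-1}\Big(\frac2{1+w^{1/\nu}}\Big)^\nu dw .$$

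*(ii) For the Gumbel copula, the excess ratio converges for each $\theta\in(1,\infty]$ to a continuous and strictly decreasing function of $\theta$. Its supremum over $\theta\in[1,\infty]$ converges to*

$$\frac{1-\xi}{2\log2}\int_0^1\frac{(1+s)\log(1+s)-s\log s}{s^{1+\xi}}\,ds .$$

*Parameters that attain these suprema up to $o(1)$ satisfy $\rho\to-1$ and $\theta\to1$, respectively.*

Consider two $t$ copulas with the same $\nu$ and the same $G$. At all sufficiently high equal levels, the one with the larger tail dependence coefficient has the *smaller* JMES. Pu et al. (2024, Section 7) find that their JMES ratio rankings broadly agree with tail dependence at levels $0.95$ and $0.97$. Theorem 5.1 shows that this agreement is not a general property of the measure.

Both suprema in Theorem 5.1 are finite for every $\xi<1$, whereas the Gaussian supremum diverges for $\xi\ge1/2$. The next result shows that the Gaussian family is also extremal for $\xi<1/2$.

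Let $\mathcal C$ be the class of copulas of conditionally i.i.d. pairs for which $u\mapsto C(u,u)$ is convex. It contains the Gumbel copulas, and the Gaussian and $t$ copulas with $\rho\ge0$.

**Proposition 5.2.** *If $\alpha=\beta$ and $C\in\mathcal C$, then*

$$\mathrm{JMES}_{\alpha,\alpha}[Y|X]\le\mathrm{VaR}_\alpha+\int_{\mathrm{VaR}_\alpha}^\infty\sqrt{\overline G(y)/p}\;dy.\tag{4}$$

*If $G$ has extreme value index $\xi<1/2$, then $\sup_{C\in\mathcal C}\Lambda\to2(1-\xi)/(1-2\xi)$ as $\alpha\to1$, and Gaussian copulas attain this limit.*

The right side of (4) is the square-root proportional hazard premium (Wang, 1995) of the tail of $Y$.

## 6 Examples

**Example 6.1 (Pareto law with tail index 2).** Let $\overline G(y)=y^{-2}$ and $\alpha=\beta$, so that $\mathrm{ES}_\alpha=2\,\mathrm{VaR}_\alpha$. Here $\pi(d)=1/d$, and the equation for $d_0$ gives $d_0=x\,\mathrm{VaR}_\alpha$ with $x=1+\sqrt{\alpha/p}$. The worst values of $\mathrm{JMES}/\mathrm{VaR}_\alpha$ are as follows.

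| Class of copulas | Worst value | At $\alpha=0.95$ |
|---|---|---|
| independence or comonotonicity | $2$ | $2$ |
| Student $t$ (fixed $\nu$), Gumbel | bounded as $p\to0$ | – |
| Gaussian | of order $(\log(1/p))^{1/3}$ | – |
| SI, PDS, $\mathrm{TP}_2$ density | $x+1/x$ | $5.55$ |
| PQD, RTI, $\overline C$ is $\mathrm{TP}_2$ | $2/\sqrt p$ | $8.94$ |

**Example 6.2 (Normal, log-normal and gamma laws).** Here $\xi=0$. As $\alpha=\beta\to1$, the worst excess ratio tends to:

- $2$ for the Gaussian family;
- $64(\log2-2/3)\approx1.69$ for the $t$ family with $\nu=4$;
- $1+\pi^2/(24\log2)\approx1.59$ for the Gumbel family.

**Example 6.3 (Interior worst correlations).** At equal levels and tail index $9/8$, the worst Gaussian correlation tends to $1/2$ and $\Lambda^*=p^{-1/9+o(1)}$. If instead $1-\alpha=(1-\beta)^{16/25}$, then $c=4/5$ and $\xi_c=4/5$. The worst correlation then tends to $1/2$ for every $G$ with $\xi\le4/5$.

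## 7 Concluding remarks

Comonotonicity is generally not the conservative scenario for JMES. Under qualitative positive dependence, the worst case has a closed form at every pair of levels. Within the usual parametric families, it depends on the family and, for Gaussian copulas, on the tail of $Y$.

Sections 4 and 5, apart from (4), are asymptotic and give no rates of convergence. Theorem 4.1 does not cover $c=1$ with $\alpha>\beta$ and $\xi\le1/2$, nor $c>1$ with $\xi\le0$ or $\xi=\xi_c$. We have not shown that the maximizing parameter is unique at finite levels. Unequal levels in Theorem 5.1, and several conditioning risks in Theorem 3.2, also remain open.

## Appendix: Proofs of main results

### A.1 Proof of Lemma 2.1

By Theorem B.2.18 of de Haan and Ferreira (2006), $\sigma$ can be chosen so that, for each $\delta>0$, all large $t$ and all $w\ge1$,

$$\Big|\frac{T(tw)-T(t)}{\sigma(t)}-\frac{w^\xi-1}\xi\Big|\le\delta w^{\xi+\delta}.$$

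Since $\mathrm{ES}_\beta-\mathrm{VaR}_\beta=\int_1^\infty(T(w/q)-T(1/q))w^{-2}dw$, dominated convergence gives $\mathrm{ES}_\beta-\mathrm{VaR}_\beta\sim\sigma(1/q)/(1-\xi)$.

Thus $\psi_q(w)\to\psi(w):=(1-\xi)(w^\xi-1)/\xi$ locally uniformly, and $\psi_q(w)\le K_\delta w^{\max\{\xi,0\}+\delta}$ for small $q$. Taking $\delta$ small, we see that the variables $\psi_{q_n}(W_n)$ are uniformly integrable. They converge in law to $\psi(W_\infty)$, whose mean is $\int_1^\infty\psi'(w)\mathbb P(W_\infty>w)\,dw$. ∎

### A.2 Proof of Theorem 3.1

Under PQD the conditioning event has probability at least $pq$. The mean of $Y$ on such an event is at most $\mathrm{ES}_{1-pq}$.

For attainment, define on $[0,1]^2$

$$S(x,y)=(xy-pq)_++\min\{x,y,pq\}=\frac{\max\{xy,pq\}\,\min\{x,y,pq\}}{pq}.$$

The two expressions agree, as one checks separately for $\min\{x,y\}\ge pq$ and $\min\{x,y\}<pq$. Both summands in the first expression are grounded and 2-increasing, and $S(x,1)=x$. So $S$ is a symmetric copula.

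Both factors in the second expression are $\mathrm{TP}_2$. For the maximum, this holds because its logarithm is a convex function of $\log x+\log y$. Hence $\overline C(u,v)=S(1-u,1-v)$ is $\mathrm{TP}_2$.

For $t\ge\beta$ we have $\overline C(\alpha,t)=\min\{1-t,pq\}$. Given the conditioning event, $V$ is therefore uniform on $(1-pq,1)$. ∎

### A.3 Proof of Theorem 3.2

Let $k(t)=\mathbb P(U>\alpha\mid V=t)$. This function is increasing, takes values in $[0,1]$ and has integral $p$. Note that $s>\beta$ and $s\ge\alpha$. Since $d\ge d_0$, we have $\ell(d)\ge\beta\pi(d)/p$. Therefore

$$\begin{aligned}\int_\beta^1(G^{-1}(t)-d)k(t)\,dt&\le\pi(d)-k(\beta)\ell(d)\\&\le\frac{\pi(d)}p\big(p-\beta k(\beta)\big)\\&\le\frac{\pi(d)}p\Big(p-\int_0^\beta k\Big)=\frac{\pi(d)}p\int_\beta^1k .\end{aligned}$$

The first line uses $k\le1$ on $(s,1)$ and $k\ge k(\beta)$ on $(\beta,s)$. The third uses $k\le k(\beta)$ on $(0,\beta)$. Dividing by $\int_\beta^1k=\overline C(\alpha,\beta)>0$ gives (1).

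Equality in the first and third lines holds exactly when $k=1$ a.e. on $(s,1)$ and $k=k(\beta)$ a.e. on $(0,s)$. The constraint $\int_0^1k=p$ then forces $k(\beta)=1-\alpha/s$. For this $k$ the second line is also an equality, because either $d=d_0$, or $s=\alpha$ and $k(\beta)=0$. Finally, $C_s$ has this $k$. ∎

### A.4 Proof of Corollary 3.3

(i) Comonotonicity has $k=\mathbf 1_{(\alpha,1)}$. By Theorem 3.2 it is optimal exactly when $s=\alpha$, that is, when $\mathrm{VaR}_\alpha\ge d_0$. This fails for $\alpha\le\beta$ because $d_0>\mathrm{VaR}_\beta$.

For the Pareto law with $\xi\ge q$, we have $\beta\ge1-\xi$. Hence

$$\beta\pi(\mathrm{VaR}_\alpha)=\frac{\beta\xi}{1-\xi}\,p\,\mathrm{VaR}_\alpha\ge pq\,\mathrm{VaR}_\alpha>p\,\ell(\mathrm{VaR}_\alpha),$$

and so $\mathrm{VaR}_\alpha<d_0$.

(ii) The argument is the usual one for extreme expectiles (cf. Bellini et al., 2014). By Karamata's theorem, $\pi(d)\sim d\,\overline G(d)\,\xi/(1-\xi)$ as $d\to\infty$. For fixed $K>1$, the quantity $\pi(K\,\mathrm{VaR}_\beta)$ is of exact order $q\,\mathrm{VaR}_\beta$, while $\ell(K\,\mathrm{VaR}_\beta)\le Kq\,\mathrm{VaR}_\beta$. As $p\to0$, it follows that $d_0/\mathrm{VaR}_\beta\to\infty$.

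Consequently $\ell(d_0)=q(d_0-\mathrm{ES}_\beta)+\pi(d_0)\sim qd_0$, and the equation $\beta\pi(d_0)=p\ell(d_0)$ gives $\overline G(d_0)\sim pq(1-\xi)/\xi$. Thus $d=d_0$ eventually, and the bound (1) equals

$$d_0+\frac{\ell(d_0)}\beta\sim d_0\sim\Big(\frac\xi{1-\xi}\Big)^\xi\mathrm{VaR}_{1-pq}\sim\xi^\xi(1-\xi)^{1-\xi}\,\mathrm{ES}_{1-pq}.\qquad∎$$

### A.5 Proof of Theorem 4.1

Let $a=\Phi^{-1}(\alpha)$ and $b=\Phi^{-1}(\beta)$. Then $a/b\to c$ and $\log(1/q)\sim b^2/2$. For a standard normal pair $(Z_1,Z_2)$ with correlation $\rho$, put

$$L_\rho(x,y)=\mathbb P(Z_1>x,Z_2>y),\qquad Q_\rho(x,y)=\frac{x^2-2\rho xy+y^2}{1-\rho^2}=x^2+\frac{(y-\rho x)^2}{1-\rho^2}.$$

Steps 1–3 assume $0<\xi<1$.

**Step 1: a uniform Laplace estimate.** For $\rho\in[0,1]$ and $x,y>0$, let $I_\rho(x,y)$ be the squared distance from the origin to the convex set

$$\{z\in\mathbb R^2:\ z_1\ge x,\ \rho z_1+\sqrt{1-\rho^2}\,z_2\ge y\}.$$

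It equals $Q_\rho(x,y)$ if $\rho x<y$ and $\rho y<x$. We call this the *corner case*. Otherwise it equals $\max\{x,y\}^2$. The function $I$ is jointly continuous, and it is $C^1$ for $\rho<1$.

The set lies in a half-plane at distance $\sqrt{I_\rho}$ from the origin. It contains a quarter of the unit disc centred at its nearest point, because its opening angle is at least $\pi/2$. Hence

$$\tfrac18\exp\{-(\sqrt{I_\rho}+1)^2/2\}\le L_\rho\le\exp\{-I_\rho/2\}.$$

So $-2b^{-2}\log L_\rho(a,by)\to I_\rho(c,y)$ uniformly on $[0,1]\times[1,M]$, for each $M$.

Let $g=G^{-1}\circ\Phi$. By regular variation, $\log g(x)\sim\xi x^2/2$. For every $y\ge1$,

$$\mathrm{JMES}\ge g(by)\,L_\rho(a,by)/L_\rho(a,b).$$

For any partition $1=y_0<\dots<y_N=M$, using $L_\rho(a,b)\ge pq$,

$$\mathrm{JMES}\le\sum_{j<N}g(by_{j+1})\frac{L_\rho(a,by_j)}{L_\rho(a,b)}+\frac{\mathbb E[g(Z_2);Z_2>Mb]}{pq}.$$

The last term tends to zero once $(1-\xi)M^2>1+c^2$.

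Since $\Lambda(\rho)\ge1$ and $\mathrm{ES}_\beta/\mathrm{VaR}_\beta\to1/(1-\xi)$, we have $\log\Lambda(\rho)=\log(\mathrm{JMES}/g(b))+O(1)$. Refining the partition gives, uniformly in $\rho\in[0,1]$,

$$\frac{\log\Lambda(\rho)}{\log(1/q)}\to\kappa(\rho):=\max_{y\ge1}\Psi(\rho,y),\qquad\Psi(\rho,y)=\xi(y^2-1)-I_\rho(c,y)+I_\rho(c,1).\tag{5}$$

Because $I_\rho(c,y)\ge y^2$, the maximum is attained in a fixed compact interval. So $\kappa$ is continuous, and every limit point of $\rho^*$ maximizes $\kappa$.

**Step 2: reduction to one variable.** Direct calculation gives $\kappa(0)=0$ and $\kappa(1)=\xi(c^2-1)_+$.

Suppose that $\Psi$ has a positive global maximum at $(\rho,y)$ with $\rho<1$. Then $\rho>0$ and $y>1$, so both partial derivatives vanish. Outside the corner case, $\partial_yI_\rho(c,y)$ is $0$ or $2y$, and neither equals $2\xi y$. So $(c,y)$ is in the corner case, where

$$\partial_\rho I_\rho(c,y)=-\frac{2(y-\rho c)(c-\rho y)}{(1-\rho^2)^2}\neq0 .$$

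Since $\partial_\rho\Psi=0$, the point $(c,1)$ is in the corner case too, and $(y-\rho c)(c-\rho y)=(1-\rho c)(c-\rho)$. As $y\ne1$, this forces

$$y=y(\rho):=c(\rho+1/\rho)-1 .$$

Thus $\rho$ belongs to

$$E=\{r:\ 0<r<\min\{c,1/c\},\ y(r)>1\}.$$

This set is $(0,\rho_c)$ for $c\le1$ and $(0,1/c)$ for $c>1$.

Conversely, let $r\in E$. Both $(c,1)$ and $(c,y(r))$ are then in the corner case, and $I_r(c,y(r))-I_r(c,1)=(y(r)-1)c/r$. Hence

$$\Psi(r,y(r))=c\,(y(r)-1)\Big(\xi r-\frac{1-\xi}r\Big)=f(r).$$

We conclude that $\max\kappa=\max\{\xi(c^2-1)_+,\ \sup_Ef\}$. If this value is positive, any maximizer of $\kappa$ other than $1$ is a point of $E$ at which $f$ takes this value.

**Step 3: proof of (i) and (iii).** On $E$, the derivative $f'(r)$ has the sign of

$$\frac{1-\xi}\xi-v(r),\qquad v(r)=\frac{r^3(1-cr)}{c-r}.$$

Let $c\le1$. On $E$, the function $v$ increases strictly from $0$ to $\rho_c^2=(1-\xi_c)/\xi_c$. Also $f(\rho_c)=0$. If $\xi\le\xi_c$, then $f<0$ on $E$, and $\max\kappa=0$. If $\xi>\xi_c$, then $f$ has a unique maximizer on $E$. It is the smallest positive root of (3), and $f$ is positive there.

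Let $c>1$. Then

$$f(r)-\kappa(1)=\xi(1-cr)^2-(1-\xi)\big[(c/r-1)^2+c^2-1\big].$$

If $\xi<\xi_c$, this is negative on $E$, so $1$ is the only maximizer of $\kappa$. If $\xi>\xi_c$, it is positive somewhere on $E$, so every maximizer of $\kappa$ is a maximizer of $f$ in $E$. Now

$$(\log v)'(r)=\frac3r-\frac{c^2-1}{(1-cr)(c-r)}$$

is strictly decreasing on $E$, and $v$ vanishes at both ends of $E$. So (3) has at most two roots in $E$, and only the smaller can be a local maximum of $f$.

Together with (5), this proves (i), (iii) and the last assertion of (ii).

**Step 4: a mixture formula.** From now on $\alpha\le\beta$, so that $0<a\le b$ eventually, and $\xi\le\xi_c$ may have any sign.

Plackett's (1954) identity states that $\partial_\rho L_\rho$ is the bivariate normal density. Since $L_{-1}(x,y)=0$ for $x,y>0$,

$$L_\rho(x,y)=\int_{-1}^\rho\frac{\exp\{-Q_r(x,y)/2\}}{2\pi\sqrt{1-r^2}}\,dr.\tag{6}$$

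Let $\mu$ be the probability measure on $(-1,\rho)$ whose density is proportional to this integrand at $(a,b)$. For $y>b$, put

$$w=\frac{\overline\Phi(b)}{\overline\Phi(y)},\qquad\gamma=\frac{2a}{y+b}\le\frac ab,\qquad\lambda(r,\gamma)=\frac{1-r\gamma}{1-r^2}.$$

Then $Q_r(a,y)-Q_r(a,b)=(y^2-b^2)\lambda(r,\gamma)$. The Mills inequalities $t\le\varphi(t)/\overline\Phi(t)\le t+1/t$ give $(y^2-b^2)/2=\zeta\log w$ for some $\zeta\in[(1+b^{-2})^{-1},1]$. Therefore

$$\mathbb P(W>w)=\int w^{-\zeta\lambda(r,\gamma)}\,\mu(dr).\tag{7}$$

For $0<\gamma\le1$, differentiation shows that $\inf_r\lambda(r,\gamma)=\xi_\gamma$, with $\lambda(r,\gamma)>\xi_\gamma$ for $r\ne\rho_\gamma$. For $\gamma=1$ the infimum is approached as $r\to1$. The value $\xi_\gamma$ is strictly decreasing in $\gamma$.

**Step 5: sequences of correlations.** Consider a sequence of levels and correlations with $\rho_n\to\rho\in[0,1]$ and $\rho\neq\rho_c$. Put $r_0=\min\{\rho,c\}$. Then $r_0<1$, and $\lambda_0:=\lambda(r_0,c)$ lies in $(\xi_c,1]$. We claim that

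$$\Lambda(\rho_n)\to\frac{1-\xi}{\lambda_0-\xi}.\tag{8}$$

The density of $\mu_n$ is proportional to

$$(1-r^2)^{-1/2}\exp\Big\{-\frac{b^2(a/b-r)^2}{2(1-r^2)}\Big\}.$$

The first factor is integrable and at least one. The function $(a/b-r)^2/(1-r^2)$ is strictly decreasing for $r<a/b$ and strictly increasing for $r>a/b$. Compare with the mass of a short interval just to the left of $r_0$. This shows that for each $\eta>0$ there is $\eta'>0$ with

$$\mu_n(|r-r_0|>\eta)\le\exp(-\eta'b^2)\quad\text{for large }n.\tag{9}$$

For fixed $w$ we have $\gamma\to c$ and $\zeta\to1$. So (7) and (9) give $\mathbb P(W_n>w)\to w^{-\lambda_0}$.

It remains to check the tail bound in Lemma 2.1. Fix $\lambda_1\in(\xi_c,\lambda_0)$. Choose $\eta$ so that $\lambda(r,a/b)\ge\lambda_1$ for $|r-r_0|\le\eta$ and large $n$. Since $\lambda(r,\gamma)\ge\min\{1,\lambda(r,a/b)\}$, these $r$ contribute at most $w^{-\zeta\lambda_1}$ to (7).

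For the other $r$, choose $\varepsilon>0$ with $(1+\varepsilon)^2-1\le\eta'$.

- If $y\le(1+\varepsilon)b$, then $\log w\le\eta'b^2$. By (9), these $r$ contribute at most $1/w$.
- If $y>(1+\varepsilon)b$, then $\gamma\le(a/b)\cdot2/(2+\varepsilon)$, whose limit is below $c$. So $\lambda(r,\gamma)\ge\xi_\gamma\ge\lambda_2$ for all $r$, with a constant $\lambda_2>\xi_c$.

Hence $\mathbb P(W_n>w)\le2w^{-\lambda_3}$ for some $\lambda_3>\xi_c$ and all large $n$. Lemma 2.1 now yields (8).

**Step 6: proof of (ii).** Apply (8) with a fixed $\rho<\rho_c$, and then let $\rho\uparrow\rho_c$. This gives

$$\liminf\Lambda^*\ge\frac{1-\xi}{\xi_c-\xi}\in(0,\infty].$$

A limit point of $\rho^*$ other than $\rho_c$ would, by (8), give a strictly smaller limit along a subsequence. So $\rho^*\to\rho_c$.

If $\xi<\xi_c$, fix $\lambda'\in(\max\{\xi,0\},\xi_c)$. By (7), eventually $\mathbb P(W>w)\le w^{-\lambda'}$ for all $\rho$ and $w$. Since $\psi_q$ is increasing, Lemma 2.1 applied to a fixed Pareto variable gives $\limsup\Lambda^*\le(1-\xi)/(\lambda'-\xi)$. Let $\lambda'\uparrow\xi_c$. ∎

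### A.6 Proof of Proposition 4.3

Here $\psi_q(w)=\sqrt w-1$ and $a=b$. By Step 4 above, $\Lambda(\rho)=\int J(r)\,\mu(dr)$, where

$$J(r)=\int_b^\infty\exp\{-[Q_r(b,y)-Q_r(b,b)]/2\}\;d\sqrt{\overline\Phi(b)/\overline\Phi(y)} .$$

Put $y=b+z$. The Mills inequalities give, uniformly in $r$,

$$J(r)=(1+o(1))\,\frac b2\int_0^\infty\Big(1+\frac zb\Big)^{3/2}\exp\{-Az^2/2-Bbz\}\,dz,$$

with

$$A=\frac{1+r^2}{2(1-r^2)}\ge\frac12,\qquad B=\frac{1-r}{2(1+r)}>0.$$

The law with density proportional to the exponential factor is stochastically smaller than that of $\sqrt2\,|Z_1|$. So the factor $(1+z/b)^{3/2}$ can be absorbed into $1+o(1)$. With $x=x(r)=Bb/\sqrt A$, we obtain

$$J(r)=(1+o(1))\,b^{2/3}\,(8AB)^{-1/3}\,\frac{x^{1/3}\overline\Phi(x)}{\varphi(x)},\qquad8AB=\frac{2(1+r^2)}{(1+r)^2}\ge1 .$$

Since $b^2\sim2\log(1/p)$, this proves the upper bound.

For the lower bound, let $x_*$ maximize $x^{1/3}\overline\Phi(x)/\varphi(x)$, and choose $\rho$ with $x(\rho)=x_*$. Then $1-\rho$ is of order $b^{-2/3}$. Hence $x(r)\to x_*$ and $8AB\to1$ uniformly on $[\rho-1/b,\rho]$.

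The density of $\mu$ is proportional to $(1-r^2)^{-1/2}\exp\{-b^2/(1+r)\}$. Comparison with the interval $[\rho-1/(2b),\rho]$ gives $\mu((-1,\rho-1/b))\le2\pi b\exp(-b/8)\to0$. The lower bound follows. ∎

### A.7 Proof of Theorem 5.1

**(i)** A bivariate $t$ vector is a normal vector divided by $\sqrt{\chi^2_\nu/\nu}$. Averaging (6) over this scale shows that, for $x,y>0$, its joint tail is

$$\int_{-1}^\rho\frac{(1+Q_r(x,y)/\nu)^{-\nu/2}}{2\pi\sqrt{1-r^2}}\,dr$$

(cf. Genz, 2004). Let $b$ and $bx$ be the $t_\nu$ quantiles at $1-p$ and $1-p/w$. Then $x=(1+o(1))w^{1/\nu}$ uniformly in $w\ge1$. Moreover,

$$Q_r(b,bx)=\frac{2b^2}{1+r}D_r(x)\ge b^2,\qquad D_r(x)=x+\frac{(x-1)^2}{2(1-r)} .$$

We may therefore drop the term $1$ in $1+Q_r/\nu$ at the cost of a uniform factor $1+o(1)$. Uniformly in $\rho$ and $w$,

$$\mathbb P(W>w)=(1+o(1))P_\rho(x),\qquad P_\rho(x)=\frac{\int_{-1}^\rho D_r(x)^{-\nu/2}\,m(dr)}{\int_{-1}^\rho m(dr)},$$

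where $m(dr)=(1+r)^{\nu/2}(1-r^2)^{-1/2}dr$.

For $x>1$, the function $D_r(x)$ is strictly increasing in $r$, so $P_\rho(x)$ is strictly decreasing in $\rho$. It extends continuously to $[-1,1]\times[1,\infty)$, with

$$P_{-1}(x)=\Big(\frac2{1+x}\Big)^\nu\le2^\nu x^{-\nu}.$$

Thus $\mathbb P(W>w)\le K/w$ uniformly. Along any sequence $\rho_n\to\rho\in[-1,1]$, Lemma 2.1 gives

$$\Lambda\to(1-\xi)\int_1^\infty w^{\xi-1}P_\rho(w^{1/\nu})\,dw .$$

This limit is continuous and strictly decreasing on $[-1,1]$. All claims for the $t$ copula follow by compactness.

**(ii)** Let $R_\theta(x,y)=x+y-(x^\theta+y^\theta)^{1/\theta}$. This function is homogeneous, increasing in $x$ and $y$, and lies in $[0,\min\{x,y\}]$. We have

$$\overline C(u,v)=(1-u)(1-v)+uv\big(\exp\{R_\theta(-\log u,-\log v)\}-1\big).$$

Hence $\overline C(1-p,1-ps)=p^2s+(1+o(1))\,pR_\theta(1,s)$, uniformly in $\theta\in[1,\infty]$ and $s\in(0,1]$. It follows that

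$$\mathbb P(W>1/s)=(1+o(1))\big[\omega s+(1-\omega)h_\theta(s)\big],\tag{10}$$

where

$$\omega=\frac p{p+R_\theta(1,1)},\qquad h_\theta(s)=\frac{R_\theta(1,s)}{R_\theta(1,1)},$$

and $h_1$ is defined by continuity.

We claim that $h_\theta(s)$ is strictly decreasing in $\theta$ for $0<s<1$. Let

$$H(z)=\log(1+z)-\frac{z\log z}{1+z}.$$

Then $\partial_\theta R_\theta(1,s)=\theta^{-2}(1+s^\theta)^{1/\theta}H(s^\theta)$. Since $R_1=0$, the ratio $h_\theta(s)$ is the average over $t\in(1,\theta)$, with positive weight $\partial_tR_t(1,1)$, of

$$N_t=\Big(\frac{1+s^t}2\Big)^{1/t}\frac{H(s^t)}{\log2}.$$

It suffices to show that $N_t$ is strictly decreasing for $t\ge1$. Write $z=s^t=\exp(-2u)$ with $u>0$, and $H=H(z)$. Using $H'(z)=-\log z/(1+z)^2$, we get

$$t^2\,\partial_t\log N_t=\log2-H-\frac{t\,u^2}{H\cosh^2u}.$$

From $\log(1+z)\le z$ and $\cosh^2u=(1+z)^2/(4z)$, we have $H\cosh^2u\le1+u$. By Chebyshev's integral inequality,

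$$\log2-H=\int_0^u\frac{x}{\cosh^2x}\,dx\le\frac u2\tanh u .$$

Since $(1+u)\tanh u<2u$, it follows that $(\log2-H)H\cosh^2u<u^2$. So $\partial_t\log N_t<0$, which proves the claim.

Thus $h_\theta(s)$ decreases continuously from

$$h_1(s)=N_1=\frac{(1+s)\log(1+s)-s\log s}{2\log2}$$

to $h_\infty(s)=s$. For every $\lambda<1$ we have $h_1(s)\le K_\lambda s^\lambda$, so Lemma 2.1 applies to (10). Put

$$\Lambda_\infty(\theta)=(1-\xi)\int_0^1h_\theta(s)s^{-1-\xi}\,ds .$$

This function is continuous and strictly decreasing on $[1,\infty]$, with $\Lambda_\infty(\infty)=1$. Along sequences with $\theta_n\to\theta$ and $\omega_n\to\omega$,

$$\Lambda\to\omega+(1-\omega)\Lambda_\infty(\theta)\le\Lambda_\infty(\theta),$$

and $\omega=0$ if $\theta>1$. So the supremum tends to $\Lambda_\infty(1)$, and it can be approached only when $\theta_n\to1$. ∎

### A.8 Proof of Proposition 5.2

If $U$ and $V$ are i.i.d. given $Z$, then $\overline C(u,v)=\mathbb E[\mathbb P(U>u\mid Z)\,\mathbb P(U>v\mid Z)]$. By the Cauchy–Schwarz inequality,

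$$\overline C(\alpha,t)^2\le\overline C(\alpha,\alpha)\,\overline C(t,t).$$

The function $\overline C(t,t)$ is convex and vanishes at $1$. So $\overline C(t,t)\le\overline C(\alpha,\alpha)(1-t)/p$ for $t\ge\alpha$. Hence $\mathbb P(W>w)\le w^{-1/2}$, and integrating the conditional survival function of $Y$ gives (4).

For $\xi<1/2$, Lemma 2.1 applied to a Pareto variable of index $1/2$ gives $\limsup\sup_{\mathcal C}\Lambda\le2(1-\xi)/(1-2\xi)$. Corollary 4.2(i) gives the matching lower bound.

It remains to check that the three families belong to $\mathcal C$. They are conditionally i.i.d. by their factor and frailty representations. The Gumbel diagonal is $u^{2^{1/\theta}}$, which is convex. With $\tau=\sqrt{(1-\rho)/(1+\rho)}$, the Gaussian and $t$ diagonals have the increasing derivatives

$$2\Phi\big(\tau\Phi^{-1}(u)\big)\qquad\text{and}\qquad2\,t_{\nu+1}\Big(\tau x\sqrt{\frac{\nu+1}{\nu+x^2}}\Big),\quad x=t_\nu^{-1}(u),$$

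where $t_\nu$ denotes the Student c.d.f. ∎
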